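\documentclass[12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\defi}[1]{\emph{#1}}
\newcommand{\CMJ}{\textrm{FCMJ}\xspace}
\newcommand{\comp}{\mathcal{C}}
\newcommand{\mods}{\mathcal{M}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\host}{host}

\begin{document}

\title{{\LARGE\bfseries A complexity dichotomy for clustering maintenance jobs in hierarchical systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the hierarchical systems on which frequency-constrained maintenance jobs can be clustered optimally in polynomial time. The costs are those of van Dijkhuizen and van Harten's original model, where each cluster pays for its own setups, and the hierarchy may be any rooted partial order. On a class of hierarchies closed under deleting non-root modules, the problem is strongly NP-hard if the class contains all stars or all forks (two chains with a common root), and it is polynomial otherwise. For each individual hierarchy, one explicit parameter $k$ governs the running time. Exponent $O(k+1)$ suffices and, under the Exponential Time Hypothesis, exponent $\Omega(k)$ is necessary. On a tree, $k$ is the number of modules outside a longest path from the root. We also give an approximation scheme for trees, and show that general hierarchies have none unless $\mathrm{P}=\mathrm{NP}$.
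\end{abstract}

\maketitle

In the Frequency-Constrained Maintenance Jobs problem, or \CMJ problem, each component of a system must be maintained at least at a prescribed frequency. Reaching a component requires a hierarchy of setup activities, such as removing the modules that enclose it. Van Dijkhuizen and van Harten~\cite{vDvH} introduced the problem in 1997 as a clustering problem: the components are partitioned into clusters, and each cluster is maintained as one job.

Large clusters share many setups, but they must run at the frequency of their most demanding member. When there is one common setup, dynamic programming finds the best compromise in polynomial time. For a hierarchy of setups, \cite{vDvH} gives a heuristic and a branch-and-bound method.

Schulz and Telha~\cite{ST} raised the question of the complexity of \CMJ. They proved integer-factorization hardness for a version in which different clusters also share a setup whenever their maintenance dates coincide. That difficulty comes from the arithmetic of the dates, and it is already present with a single module. Their argument does not apply to the original problem, whose complexity has, to our knowledge, remained open. It also leaves aside the feature that distinguishes \CMJ from other grouping problems: which hierarchies make maintenance planning hard?

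We answer this question for the original problem. There are exactly two obstructions to a polynomial-time algorithm. One is a large number of independent modules. The other is a pair of long independent chains, so the problem is strongly NP-hard on trees with only two leaf modules. Beyond this dichotomy, we determine the best exponent of the running time on every fixed hierarchy, up to a constant factor and assuming the Exponential Time Hypothesis (ETH). Both results also hold for offline multi-level aggregation with linear delay costs.

Section~\ref{sec:model} presents the model and related work. Section~\ref{sec:excess} introduces the parameter behind the classification and states the main theorems. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:hard} outlines and then proves the lower bounds. Section~\ref{sec:apx} treats approximation.

\section{The \CMJ clustering model}\label{sec:model}

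A \defi{hierarchy} is a partial order $\preceq$ on a set $\mods$ of $m$ \defi{modules}, with a least element called the \defi{root}. The relation $u\prec v$ says that $u$ must be removed before $v$ can be reached. We write $P(v)=\{u:u\preceq v\}$, and we call a set of modules \defi{closed} if it contains $P(v)$ whenever it contains $v$. Rooted trees are the main example. A general partial order also allows a module to be obstructed by several independent ones.

There is a set $\comp$ of $n$ components. Component $c$ lies in a module $\mu(c)$ and has a positive integer cycle limit $f_c$. Components and modules have nonnegative integer setup costs $K_c$ and $K_u$. We choose a cycle time $q_c$ for each component. Components with the same cycle time form a cluster, and each execution of a cluster pays once for every module that its members need. Thus $u$ is paid for at each of the cycle times in the \emph{set} $Q_u=\{q_c: u\preceq\mu(c)\}$. The \defi{\CMJ clustering problem} is
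\begin{align}
\min\ & \sum_{c\in\comp}\frac{K_c}{q_c}+\sum_{u\in\mods}K_u\sum_{q\in Q_u}\frac1q \tag{CL}\label{eq:CL}\\
\text{subject to}\quad & q_c\in\{1,\dots,f_c\}\qquad\text{for all }c\in\comp.\notag
\end{align}
We denote the binary length of an instance by $L$. Raising the cycle time of a cluster to the smallest limit among its members never increases the cost. We may therefore restrict the cycle times to values that occur as cycle limits.

We will also use the \defi{aggregation problem} on the same hierarchy. Here each $c$ is a \defi{request} in module $\mu(c)$, with an arrival time $t_c$ and a weight $w_c>0$. We choose service times $y_c$, put $Y_u=\{y_c:u\preceq\mu(c)\}$, and solve
\begin{align}
\min\ & \sum_{c}w_c(y_c-t_c)+\sum_{u\in\mods}K_u\abs{Y_u} \tag{AG}\label{eq:AG}\\
\text{subject to}\quad & y_c\ge t_c\qquad\text{for all }c.\notag
\end{align}
The first sum is the \defi{delay cost}. In an optimal solution, every service time is an arrival time, and $y_c$ is the first element of $Y_{\mu(c)}$ that is not before $t_c$.

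Three formulations of the maintenance problem should be kept apart. Problem~\eqref{eq:CL} uses the costs of~\cite{vDvH}. Schulz and Telha~\cite{ST} replace $\sum_{q\in Q_u}1/q$ by the density of the integers divisible by some $q\in Q_u$. Levi et al.~\cite{Levi} charge a submodular function of the set of components maintained in each period, and give constant-factor approximations. Our results concern the first formulation.

On trees, \eqref{eq:AG} is the offline multi-level aggregation problem with linear delays~\cite{MLAP}, where the root may carry a cost. Its two extreme shapes have been studied. Chains are solvable in polynomial time~\cite{chain}, as is the related problem of lot sizing in series~\cite{Love,Zangwill}. A root with independent children gives a form of dynamic joint replenishment, a problem that is polynomial for a fixed number of items~\cite{Kao} and NP-hard in general~\cite{AJR}. Hardness on stars is therefore to be expected. We know of no earlier hardness result for a bounded number of chains, and of no classification by the shape of the hierarchy.

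\section{The excess of a hierarchy}\label{sec:excess}

The \defi{depth} of a module is the number of setups needed to work on it, $\depth(v)=\abs{P(v)}$. We define the \defi{excess} of the hierarchy as
\[
k=\max_{i\ge1}\Bigl(\abs{\{v\in\mods:\depth(v)\le i\}}-i\Bigr).
\]
A chain has excess $0$. In a tree, the maximum is attained at the largest depth, so $k$ counts the modules outside a longest path from the root. In general $k$ can be much smaller than that count. For instance, if the root is followed by any positive number of consecutive stages, each with two modules that can be removed in either order, then $k=1$.

\begin{theorem}\label{thm:exp}
\begin{enumerate}
\item[(a)] Problem~\eqref{eq:CL} can be solved in time $L^{O(k+1)}$, where $k$ is the excess of the hierarchy in the input.
\item[(b)] If ETH holds, there are constants $\gamma>0$ and $k_0$ with the following property. For every fixed hierarchy of excess $k\ge k_0$, no algorithm solves~\eqref{eq:CL} on that hierarchy in time $O(L^{\gamma k})$.
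\end{enumerate}
\end{theorem}

The \defi{$r$-star} consists of a root and $r$ pairwise incomparable modules. The \defi{$r$-fork} consists of a root and two chains of $r$ modules, with no relation between the chains. A class of hierarchies is \defi{hereditary} if it is closed under deleting a non-root module and keeping the order on the others. Such a deletion amounts to giving the module no cost and no components.

\begin{theorem}\label{thm:dich}
Let $\mathcal H$ be a hereditary class of hierarchies. If $\mathcal H$ contains all stars or all forks, then~\eqref{eq:CL} is strongly NP-hard on $\mathcal H$. Otherwise, the excess is bounded on $\mathcal H$, and~\eqref{eq:CL} is solvable on $\mathcal H$ in polynomial time.
\end{theorem}

The proofs establish both theorems for~\eqref{eq:AG} as well.

From now on, we number the modules $v_1,\dots,v_m$ by nondecreasing depth. Then $v_i\prec v_j$ implies $i<j$. The lower bounds use the excess through the following structure. A \defi{storage pair} $(U,M)$ consists of a closed set $U$ that contains the root and a set $M\subseteq\mods\setminus U$ such that
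\begin{equation}\label{eq:storage}
\abs{U\setminus P(v)}\ge\abs{M\cap P(v)}\qquad\text{for all }v\in M.
\end{equation}
Every module in $U\setminus P(v)$ is incomparable with every module in $M\cap P(v)$, because $U$ and $P(v)$ are both closed.

\begin{lemma}\label{lem:storage}
A hierarchy of excess $k$ has a storage pair with $\abs M=k$. If $k\ge r^3$, then deleting modules yields an $r$-star or an $r$-fork.
\end{lemma}
\begin{proof}
Let $i$ attain the maximum that defines $k$. Put $U=\{v_1,\dots,v_i\}$ and $M=\{v_{i+1},\dots,v_{i+k}\}$. Each $v\in M$ has $\abs{P(v)}\le i=\abs U$. Hence $\abs{U\setminus P(v)}\ge\abs{P(v)\setminus U}$, which gives~\eqref{eq:storage}.

Now let $k\ge r^3$, and suppose that no $r$ non-root modules are pairwise incomparable. By Dilworth's theorem, $M$ contains a chain of $r^2$ modules. Let $v$ be its last element. The set $U\setminus P(v)$ has at least $r^2$ modules, so it contains a chain of $r$ modules. There is no relation between these two chains, so they yield an $r$-fork.
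\end{proof}

\section{An algorithm for bounded excess}\label{sec:alg}

We combine the interval recursion for serial systems~\cite{Love,Zangwill} with states that record the last setup of a few modules, as is done for joint setups~\cite{Kao}. The point is that only $O(k+1)$ modules have to be recorded at any level of the recursion.

Let $f^{(1)}>\dots>f^{(d)}$ be the distinct cycle limits, and call $j$ the \defi{position} of $f^{(j)}$. For a module $u$ and $0\le a<b\le d$, put
\[
g_u(a,b)=\frac{1}{f^{(b)}}\Bigl(K_u+\sum\{K_c:\mu(c)=u,\ f_c\text{ has position in }(a,b]\}\Bigr).
\]
Put $g_u(a,d+1)=\infty$ if some component in $u$ has a limit with position greater than $a$, and $g_u(a,d+1)=0$ otherwise. The \defi{$u$-length} of an increasing sequence of positions is the sum of $g_u$ over its consecutive pairs.

Problem~\eqref{eq:CL} is equivalent to choosing, for each position $t\in\{1,\dots,d\}$, a closed set $X_t$ of modules to be set up with cycle time $f^{(t)}$. Each component then takes the largest feasible cycle time available in its module. The cost is the sum, over all $u$, of the $u$-length of the sequence formed by $0$, the positions $t$ with $u\in X_t$, and $d+1$. Problem~\eqref{eq:AG} has the same form. Its positions are the arrival times in increasing order, and $g_u(a,b)$ is $K_u$ plus the delay cost of serving at position $b$ the requests of $u$ with positions in $(a,b]$.

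Let $A_0=B_0=\emptyset$ and, for $1\le i\le m$, let
\[
A_i=\{u: u\prec v_l\text{ for all }l\ge i\},\qquad B_i=\{v_1,\dots,v_i\}\setminus A_i.
\]
Then $A_{i-1}\subseteq A_i$, $B_i\setminus B_{i-1}=\{v_i\}$ and $B_{i-1}\setminus B_i=A_i\setminus A_{i-1}$.

\begin{lemma}\label{lem:bag}
$\abs{B_i}\le 4k+1$ for all $i$.
\end{lemma}
\begin{proof}
The number of modules $v_j$ with $j<l$ and $v_j\not\prec v_l$ is $l-\depth(v_l)\le k$. Hence $B_i$ contains at most $k\abs{B_i}$ incomparable pairs. For $u\in B_i$, choose $l\ge i$ with $u\not\prec v_l$. Any $u'\in B_i$ with $u\prec u'$ satisfies $u'\not\preceq v_l$, and therefore has an index smaller than $l$. There are at most $k$ such $u'$. So $B_i$ also contains at most $k\abs{B_i}$ comparable pairs, and $\binom{\abs{B_i}}2\le2k\abs{B_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
Let $0\le a<b\le d+1$, $\sigma:B_i\to\{0,\dots,a\}$ and $\tau:B_i\to\{0,\dots,b-1\}$. Define $F_i(a,b,\sigma,\tau)$ as the minimum, over closed sets $X_t\subseteq\{v_1,\dots,v_i\}$ for $a<t<b$, of the sum of the following terms:
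\begin{itemize}
\item for $u\in A_i$, the $u$-length of the sequence formed by $a$, the positions $t$ with $u\in X_t$, and $b$;
\item for $u\in B_i$, the $u$-length of the sequence formed by $\sigma(u)$ and the positions $t$ with $u\in X_t$. This sequence is required to end at $\tau(u)$.
\end{itemize}
Define $E_i(a,b,\sigma,\tau)$ in the same way, with the additional requirement that no $X_t$ contains $v_i$. An empty minimum is $\infty$, and $F_0=0$.

If $\sigma(v_i)\ne\tau(v_i)$, then $E_i(a,b,\sigma,\tau)=\infty$. Otherwise,
\[
E_i(a,b,\sigma,\tau)=\min_{\tau'}\Bigl\{F_{i-1}(a,b,\sigma',\tau')+\sum_{u\in B_{i-1}\setminus B_i}g_u(\tau'(u),b)\Bigr\},
\]
where $\sigma',\tau'$ agree with $\sigma,\tau$ on $B_{i-1}\cap B_i$, and $\sigma'=a$ on $B_{i-1}\setminus B_i$.

If some set does contain $v_i$, let $X_t$ be the first. Being closed, it contains $A_i$, so the sequences of all modules in $A_i$ split at $t$. Thus $F_i(a,b,\sigma,\tau)$ is the smaller of $E_i(a,b,\sigma,\tau)$ and
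\[
\min_{t,\pi,X}\Bigl\{E_i(a,t,\sigma,\pi)+\sum_{u\in X}g_u(\pi(u),t)+F_i(t,b,\pi',\tau)\Bigr\}.
\]
Here $a<t<b$, $\pi:B_i\to\{0,\dots,t-1\}$, and $v_i\in X\subseteq B_i$ with $A_i\cup X$ closed. The map $\pi'$ equals $t$ on $X$ and $\pi$ elsewhere.

We fill the tables by increasing $i$ and, for each $i$, by increasing $b-a$. The optimal cost is
\[
\min_\tau\Bigl\{F_m(0,d+1,\mathbf 0,\tau)+\sum_{u\in B_m}g_u(\tau(u),d+1)\Bigr\},
\]
and backtracking gives a solution. By Lemma~\ref{lem:bag}, we evaluate $O(m\,16^k(n+2)^{12k+6})$ expressions. All finite values are rationals of length polynomial in $L$.
\end{proof}

\section{Hardness of \CMJ clustering}\label{sec:hard}

We first describe the idea. The reduction starts from a graph $\Gamma$ with $\nu\ge2$ vertices and a storage pair $(U,M)$ with $\abs M=r\ge2$, and it tests whether $\Gamma$ has a clique of size $r$. A module will remember a number through small shifts of its service times. Two incomparable modules can compare their numbers, because a setup of the root is saved when their service times coincide.

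There is one obstacle. Serving a module $v$ also serves every $u\prec v$, and this would erase what $u$ remembers. Before using $v\in M$, we therefore move the contents of $M\cap P(v)$ into $U\setminus P(v)$. Condition~\eqref{eq:storage} says that there is enough room.

Step~1 organizes these moves. Step~2 realizes them as an instance of~\eqref{eq:AG}. Finally, we pass to~\eqref{eq:CL} by choosing cycle limits that are large and close together.

\subsection{Step 1}

A \defi{meeting system} has a set of variables with values in $\{0,\dots,D-1\}$ and a sequence of \defi{meetings}. Each variable $\xi$ has a module $\host(\xi)$. Each meeting involves two variables and lists the pairs of values allowed for them. The system is \defi{satisfiable} if some assignment is allowed by all meetings.

The \defi{span} of a variable runs from its first meeting to its last, both included. We call the system \defi{admissible} if
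\begin{equation}\label{eq:adm}
\host(\xi)\not\preceq\host(\xi')\quad\text{whenever $\xi'\neq\xi$ has a meeting in the span of $\xi$.}
\end{equation}
In particular, the two hosts of a meeting are then incomparable.

In the next proof, each vertex of the clique is represented by a connected set of variables. This is the embedding idea used for constraint satisfaction by Marx~\cite{Marx}.

\begin{lemma}\label{lem:meet}
One can construct in polynomial time an admissible meeting system, with $D=\nu^3$ and $O(r^3)$ meetings, that is satisfiable if and only if $\Gamma$ has a clique of size $r$. The hosts of each meeting are either a module of $M$ and a module of $U$, or two minimal modules of $M$.
\end{lemma}
\begin{proof}
Each module of $M$ starts with one \defi{current} variable. For $v\in M$, we define an operation called \defi{refreshing} $v$. List $M\cap P(v)$ as $a_1,\dots,a_p$ by increasing index. By~\eqref{eq:storage}, we can choose distinct $b_1,\dots,b_p\in U\setminus P(v)$, which we list by decreasing index. Let $\xi_j$ be the current variable of $a_j$. Create new variables $\eta_j$ with host $b_j$ and $\xi'_j$ with host $a_j$. Append the meetings
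\[
(\xi_1,\eta_1),\ (\xi_2,\eta_1),\ (\xi_2,\eta_2),\ \dots,\ (\xi_p,\eta_{p-1}),\ (\xi_p,\eta_p),
\]
followed by
\[
(\xi'_p,\eta_p),\ (\xi'_{p-1},\eta_{p-1}),\ \dots,\ (\xi'_1,\eta_1).
\]
Then $\xi'_j$ becomes the current variable of $a_j$. We call $a_j$ the \defi{owner} of $\xi_j$, $\eta_j$ and $\xi'_j$.

A \defi{round} refreshes each $v\in M$ once. It ends with a meeting between the current variables of every two minimal modules of $M$. We perform $r$ rounds.

We check~\eqref{eq:adm} during a refresh of $v$. Recall that each $a_j$ is incomparable with each $b_l$. The other variables that have a meeting in the span of $\xi_j$ or $\xi'_j$ have hosts $b_l$, or hosts $a_l$ with $l<j$. Those in the span of $\eta_j$ have hosts $a_l$, or hosts $b_l$ with $l>j$. Both cases are covered by the order of the two lists. Any further variable whose span overlaps the refresh has its host in $M\setminus P(v)$, and such a module lies in neither of the closed sets $P(v)$ and $U$. During the final meetings of a round, only current variables are within their spans, and the hosts that meet are minimal in $M$. So the system is admissible.

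It remains to specify the allowed pairs. Label the modules of $M$, and also the rounds, by $1,\dots,r$. Let $I(\xi)$ consist of the label of the owner of $\xi$ and the labels of the rounds in which $\xi$ has a meeting. Every round replaces all current variables, so $\abs{I(\xi)}\le3$. A \defi{valid value} of $\xi$ is a map from $I(\xi)$ to the vertices of $\Gamma$ that sends distinct labels to adjacent vertices. We encode these maps by distinct numbers below $\nu^3$. A meeting allows the pairs of valid values that agree on their common labels.

A clique of size $r$ gives a satisfying assignment. For the converse, view the meetings as edges between variables. The variables with owner $j$ induce a connected graph. So do the variables that meet in round $j$. Indeed, each refresh is connected and involves a minimal module of $M$, successive refreshes that involve the same module of $M$ share a variable, and the final meetings join the minimal modules. These two sets of variables intersect. Hence, in a satisfying assignment, all variables with $j\in I(\xi)$ send $j$ to the same vertex $x_j$. For $i\ne j$, some variable with owner $i$ has a meeting in round $j$, so $x_i$ and $x_j$ are adjacent.
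\end{proof}

If some meeting allows no pair, there is no clique, and the reduction outputs a trivial no-instance. We exclude this case below. We also hold every meeting twice in a row, so that each variable has at least two meetings. This affects neither admissibility nor satisfiability.

\subsection{Step 2}

We arrange a sequence of \defi{sites}. For each meeting in turn, create one \defi{test site} per allowed pair, attended by both variables. After these, create a \defi{closing site} for each variable whose last meeting this is, attended by that variable alone. Number the sites $1,\dots,S$, and set
\[
h=2mD^2,\qquad \Delta=24mS^3h^2 .
\]
The \defi{window} of site $i$ is the open interval of length $\Delta$ centered at $i\Delta$.

A variable with host $v_j$ has \defi{spacing} $\alpha=mD+j$. Note that $2\alpha\le\alpha D\le h$. Suppose that the variable attends test site $i$, and that its entry in the pair of this site is $a$. Its \defi{slots} there are the times
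\[
i\Delta+\alpha(a-z),\qquad z=0,\dots,D-1.
\]
Slot $0$ is the latest and slot $D-1$ the earliest. At a closing site $i$ there is only slot $0$, at time $i\Delta$. All slots are within $h$ of the center of their window.

Two variables that meet have different hosts. Their spacings $\alpha,\alpha'$ thus satisfy $\gcd(\alpha,\alpha')<m$, and $\alpha/\gcd(\alpha,\alpha')>D$. Consequently, at the test site of a pair $(a,a')$,
\begin{equation}\label{eq:coincide}
\text{their slots $z$ and $z'$ coincide if and only if $(z,z')=(a,a')$.}
\end{equation}

We now define the requests of a variable $\xi$, all of which lie in $\host(\xi)$. Suppose that $\xi$ attends $p\ge2$ test sites and then its closing site. Let $s_1<\dots<s_{p+1}$ be the times of slot $0$ at these sites. For $1\le\ell\le p$, put
\[
G_\ell=s_{\ell+1}-s_\ell\ge\frac\Delta2,\qquad W_\ell=\frac{2G_\ell}{\alpha^2},
\]
and
\[
R_\ell(z)=\frac{2z}{\alpha}-
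\begin{cases}
z^2/G_1&\text{if }\ell=1,\\
0&\text{if }1<\ell<p,\\
z^2/(G_p+\alpha z)&\text{if }\ell=p.
\end{cases}
\]
At its $\ell$th site, $\xi$ has one request arriving at each slot. The request at slot $z<D-1$ has weight
\[
R_\ell(z+1)-R_\ell(z)\ge 2/\alpha-2D^2/\Delta>0.
\]
The request at slot $D-1$ is called \defi{heavy}, and has weight
\[
W_\ell-R_\ell(D-1)\ge\Delta/\alpha^2-1\ge\Delta/h^2.
\]
The total weight at this site is $W_\ell$, of which $R_\ell(z)$ arrives after slot $z$. At its closing site, $\xi$ has one heavy request, of weight $\Delta/h^2$, arriving at slot $0$.

A \defi{plan} for $\xi$ chooses a slot $z_\ell$ at each of its sites, with $z_{p+1}=0$. It serves each request of $\xi$ at the first chosen slot that is not before its arrival. The plan is \defi{steady with value $z$} if $z_1=\dots=z_p=z$.

\begin{lemma}\label{lem:wire}
All steady plans for $\xi$ have the same delay cost $d_\xi\le S\Delta$. Every other plan has delay cost at least $d_\xi+1/2$.
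\end{lemma}
\begin{proof}
Let $d_\xi$ be the delay cost of the steady plan with value $0$. No request waits longer than $\alpha D$ in this plan, so
\[
d_\xi\le\alpha D\sum_\ell W_\ell=\frac{2D}{\alpha}\sum_\ell G_\ell\le S\Delta.
\]
In an arbitrary plan, the delay cost of the requests of site $\ell$ changes by
\[
-W_\ell\,\alpha z_\ell+R_\ell(z_\ell)\bigl(G_\ell+\alpha(z_\ell-z_{\ell+1})\bigr).
\]
For $1<\ell<p$, this equals $2z_\ell(z_\ell-z_{\ell+1})$. For $\ell=p$, it equals $z_p^2$. For $\ell=1$, it equals $2z_1(z_1-z_2)-z_1^2-\alpha z_1^2(z_1-z_2)/G_1$. The total change is therefore
\[
\sum_{\ell=1}^{p-1}(z_\ell-z_{\ell+1})^2-\frac{\alpha z_1^2(z_1-z_2)}{G_1}.
\]
This vanishes for a steady plan. For any other plan the sum is at least $1$, while the last term is at most $2\alpha D^3/\Delta\le1/2$ in absolute value.
\end{proof}

Next we choose the setup costs. Say that a variable is \defi{behind} $u$ if $u\preceq\host(\xi)$, and that a meeting is behind $u$ if both of its variables are. Define
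\[
n_u=\abs{\{(i,\xi):\xi\text{ is behind $u$ and attends site }i\}}-\abs{\{\text{meetings behind }u\}}.
\]
If all variables follow steady plans whose values satisfy the system, then~\eqref{eq:coincide} gives exactly one coincidence per meeting, and $\abs{Y_u}=n_u$.

Put $\kappa=2S^2\Delta$. For a solution, let $\phi_u$ be $\kappa\abs{Y_u}$ plus the delay cost of the requests with $\mu(c)=u$. The target value of $\phi_u$ is
\[
\phi_u^*=\kappa n_u+\sum_{\xi:\ \host(\xi)=u}d_\xi .
\]
There are at most $S$ variables, and $0\le n_u\le2S$. Hence
\begin{equation}\label{eq:budget}
\sum_\xi d_\xi\le\kappa/2,\qquad \sum_u\phi_u^*\le5mS^3\Delta.
\end{equation}

A costly setup shared by the two hosts of a meeting could make an unsteady plan worthwhile. We prevent this by scaling. A \defi{ranking} is a map $\rho:\mods\to\{0,\dots,m-1\}$ with two properties:
\begin{itemize}
\item if $u\preceq v$, then $\rho(u)\le\rho(v)$;
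\item if a meeting is behind $u$, then both of its hosts have rank greater than $\rho(u)$.
\end{itemize}
The map $\rho=\depth-1$ is always a ranking, because the hosts of a meeting are incomparable.

Fix a ranking and put $\Lambda=20mS^3\Delta$. Set $K_u=\Lambda^{\rho(u)}\kappa$, and multiply the weights of the requests in $u$ by $\Lambda^{\rho(u)}$. This completes an instance of~\eqref{eq:AG}. Its objective is $\sum_u\Lambda^{\rho(u)}\phi_u$, where $\phi_u$ still refers to the unscaled weights. Let $Z=\sum_u\Lambda^{\rho(u)}\phi_u^*$.

\begin{lemma}\label{lem:gap}
If the meeting system is satisfiable, the optimal cost is at most $Z$. Otherwise, it is at least $Z+1/4$.
\end{lemma}
\begin{proof}
The steady plans of a satisfying assignment cost exactly $Z$. For the second statement, fix an optimal solution. Its service times are integers. Put $e_j=\sum_{\rho(u)=j}(\phi_u-\phi_u^*)$, and let the rank of a variable be that of its host.

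We claim the following. \emph{If all variables of rank greater than $j$ follow steady plans and $e_j<1/2$, then $e_j=0$, all variables of rank $j$ follow steady plans, and every meeting behind a module of rank $j$ is satisfied.}

A heavy request that waits longer than $\Delta/4$ has unscaled delay cost more than $\Delta^2/(4h^2)=6mS^3\Delta$. By~\eqref{eq:budget} and $e_j<1/2$, this does not happen at rank $j$. Thus every heavy request of a variable of rank at least $j$ is served in the window in which it arrives.

Let $u$ have rank $j$. All variables behind $u$ have rank at least $j$, so $Y_u$ has a point in the window of every site that they attend. The two variables of a meeting behind $u$ have rank greater than $j$ and follow steady plans. By~\eqref{eq:coincide}, they contribute two points to $Y_u$ at each site of the meeting, except at one site if the meeting is satisfied. It follows that $\abs{Y_u}\ge n_u$.

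If this inequality were strict for some $u$ of rank $j$, then~\eqref{eq:budget} would give $e_j\ge\kappa-\kappa/2>1/2$. So equality holds for all such $u$. Consequently, the meetings behind $u$ are satisfied, and $Y_u$ has no points other than those just counted.

Now let $\xi$ have host $u$. By~\eqref{eq:adm}, no other variable behind $u$ attends any site from the first site of $\xi$ to its closing site. In this range, $Y_u$ therefore consists of exactly one point in the window of each site of $\xi$. That point serves the heavy request, so it is not before the earliest slot. Moving each point back to the latest slot of $\xi$ not after it gives a plan for $\xi$. If any point moves, it moves by at least $1$, and the delay cost of $\xi$ falls by at least $\Delta/h^2\ge1$. By Lemma~\ref{lem:wire}, the delay cost of $\xi$ in our solution is thus $d_\xi$ if $\xi$ follows a steady plan, and at least $d_\xi+1/2$ otherwise. Since $e_j<1/2$, the claim follows.

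Apply the claim from the highest rank downward. If every $e_j$ is below $1/2$, then all variables follow steady plans. All meetings are then satisfied, since they are all behind the root. So if the system is unsatisfiable, there is a largest $j$ with $e_j\ge1/2$, and $e_l=0$ for all $l>j$. As $\phi_u\ge0$ for all $u$, the cost exceeds $Z$ by at least
\[
\tfrac12\Lambda^j-\Lambda^{j-1}\cdot5mS^3\Delta=\tfrac14\Lambda^j\ge\tfrac14.\qedhere
\]
\end{proof}

\subsection{Finalizing the reduction}

The instance of Step~2 has $n\le2SD$ requests, with integer arrival times in $[0,T]$, where $T=(S+1)\Delta$. Let $w_c$ now denote the scaled weights, and put $N=100\,nT\lceil Z+1\rceil$. We obtain an instance of~\eqref{eq:CL} on the same hierarchy by turning each request into a component and setting
\[
f_c=N-t_c,\qquad K'_c=\lceil N^2w_c\rceil,\qquad K'_u=NK_u.
\]
Write $q_c=N-y_c$ and $C=\sum_cK'_c/f_c$. Feasibility means that $y_c$ is an integer with $t_c\le y_c<N$, and the maintenance cost is
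\begin{equation}\label{eq:transfer}
C+\sum_c\frac{K'_c\,(y_c-t_c)}{(N-y_c)(N-t_c)}+\sum_uK_u\sum_{y\in Y_u}\frac{N}{N-y}.
\end{equation}

Expression~\eqref{eq:transfer} is at least $C$ plus the cost of $y$ in~\eqref{eq:AG}. If $\Gamma$ has no clique of size $r$, it is therefore at least $C+Z+1/4$. If $\Gamma$ has such a clique, the corresponding steady plans have all $y_c\le T$, and~\eqref{eq:transfer} is at most
\[
C+(1-T/N)^{-2}\bigl(Z+nT/N^2\bigr)\le C+Z+1/8.
\]
The multiple of $1/8$ in the interval $[C+Z+1/8,\,C+Z+1/4)$ is a threshold that separates the two cases.

The whole construction takes time polynomial in $\nu$ and $m$. If the ranks are bounded by a constant, all numbers in the resulting instance are polynomially bounded as well. For~\eqref{eq:AG} itself, the integer weights $\lceil N^2w_c\rceil$ and setup costs $N^2K_u$ give the same conclusions: the optimal cost is at most $N^2(Z+1/8)$ in one case and at least $N^2(Z+1/4)$ in the other.

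\begin{proof}[Proof of Theorem~\ref{thm:exp}(b)]
Under ETH, there is $\delta>0$ such that 3-colorability of graphs with $s$ vertices cannot be decided in time $O(3^{\delta s})$~\cite{IPZ}. We use the standard reduction to clique; see~\cite[Ch.~14]{Cygan}. Split the $s$ vertices into $k$ groups of nearly equal size. Let the vertices of $\Gamma$ be the proper 3-colorings of the groups, and join compatible colorings of different groups. Then $\nu\le k\,3^{\lceil s/k\rceil}$, and the cliques of size $k$ correspond to the 3-colorings of the whole graph.

Fix a hierarchy of excess $k$. Apply our reduction with the storage pair of Lemma~\ref{lem:storage} and the ranking $\depth-1$. The time spent and the length of the instance are $O(3^{\beta s/k})$, where $\beta$ is an absolute constant. An $O(L^{\gamma k})$ algorithm would thus decide 3-colorability in time $O(3^{\beta s/k}+3^{\beta\gamma s})$. This is impossible for $\gamma=\delta/\beta$ and $k\ge k_0=\max\{2,\beta/\delta\}$.
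\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
In a $2r$-star or an $r$-fork, the non-root modules split into two sets $M$ and $M'$ of size $r$ with no relation between them. Let $U$ consist of $M'$ and the root. Then $(U,M)$ is a storage pair. By the last statement of Lemma~\ref{lem:meet}, each meeting is behind the root only. We may therefore give rank $0$ to the root and rank $1$ to all other modules. This reduces the clique problem to instances with polynomially bounded numbers, on stars and also on forks.

If a hereditary class omits some star and some fork, then it omits both the $r$-star and the $r$-fork for some $r$. By Lemma~\ref{lem:storage}, its members have excess less than $r^3$, and Theorem~\ref{thm:exp}(a) applies.
\end{proof}

\section{Approximability of \CMJ clustering}\label{sec:apx}

Both obstructions in Theorem~\ref{thm:dich} are trees. Nevertheless, near-optimal clusterings can be found efficiently on every tree.

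\begin{theorem}\label{thm:apx}
On trees, and for $0<\varepsilon\le1/2$, problem~\eqref{eq:CL} has a $(1+\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}L^{O(1)}$. On general hierarchies it has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even with three distinct cycle limits.
\end{theorem}
\begin{proof}
Among the frequencies $1/f_c$, let $x_1$ be the largest. While possible, let $x_{j+1}$ be the largest one that is at most $x_j/(1+\varepsilon)$. Take an optimal solution whose cycle times are cycle limits, and round each frequency up to the nearest $x_j$. This loses a factor of at most $1+\varepsilon$. Let $J_u$ be the set of indices then used in module $u$.

Let $p$ be the least integer with $(1+\varepsilon)^{-p}\le\varepsilon^2$. Call a set $J$ of indices \defi{padded} if it is empty or contains all indices greater than $p+\min J$. There are at most $n2^p+1$ padded sets. Adding these indices to each nonempty $J_u$ preserves the inclusion of a child's set in its parent's set. It loses another factor of at most $1+\varepsilon$, since $\sum_{l>j+p}x_l\le\varepsilon x_j$. The best nested family of padded sets is found by the recursion
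\begin{align*}
V_u(J)={}&K_u\sum_{j\in J}x_j+\sum_{c:\ \mu(c)=u}\min\{K_cx_j:j\in J,\ x_j\ge1/f_c\}\\
&+\sum_{v\text{ child of }u}\min\{V_v(J'):J'\subseteq J,\ J'\text{ padded}\},
\end{align*}
followed by a minimization at the root. This takes time $4^pL^{O(1)}$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the first statement.

For the second, we use the 3-terminal cut problem. It asks to split the vertices of a graph with integer edge weights into three parts, one for each terminal, so as to minimize the weight of the cut edges. Dahlhaus et al.~\cite{Dahlhaus} reduce maximum cut to this problem, using a gadget of constant weight for each edge. Together with the inapproximability of maximum cut~\cite{ALMSS}, their reduction gives $\theta>0$ such that finding a cut within $\theta\omega$ of the minimum is NP-hard, where $\omega$ is the total edge weight.

Take a root of cost $0$, and one module per edge with cost equal to its weight. For each vertex, add a module of cost $0$ that is preceded by the modules of the incident edges, and place one component in it. For a constant $N$, give the terminal components the limits $N$, $N+1$, $N+2$ and the cost $20N\omega$. Give all other components the limit $N+2$ and the cost $0$.

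Any solution can be changed, at no loss, to use only these three cycle times. The total module cost is then at most $2\omega/N$. Raising a terminal to its limit saves at least $20N\omega/(N+2)^2>2\omega/N$, so we may also assume that the terminals are at their limits. Such solutions correspond to 3-terminal cuts. A cut of weight $w$ gives the cost $C_0+(\omega+w-\zeta)/N$, where $C_0\le60\omega$ is fixed and $0\le\zeta\le4\omega/N$. A $(1+\varepsilon)$-approximation thus yields a cut within $(4/N+62N\varepsilon)\omega$ of the minimum. This is below $\theta\omega$ for suitable constants $N$ and $\varepsilon$.
\end{proof}

\section{Conclusions}

When each cluster pays for its own setups, the complexity of \CMJ on a given hierarchy can be read off the depths of its modules. Neither a small height nor a small number of branches makes the problem easy: stars have two levels, and forks have two branches. What matters is the excess, which for a tree measures how far it is from a single chain. This contrasts with the formulation of Schulz and Telha~\cite{ST}, where one module already gives an integer-factorization hard problem.

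The upper and lower bounds on the exponent in Theorem~\ref{thm:exp} differ by a constant factor, which we have not tried to optimize. It also remains open which classes of hierarchies, beyond trees and those of bounded excess, admit an approximation scheme.

\end{document}
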